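# Optimal Privacy-Utility Trade-offs in Reinforcement Learning for Population Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) agents that control a population while seeing only differentially private histograms of $N$ individuals over $K$ statuses. Yang-Zhao and Ng (2024) bounded the resulting error in the optimal value function. Their bound decays like $N^{-1/2}$ towards a positive floor, and its constant depends on the environment. We determine the minimax value of this error over all $(\epsilon,\delta)$-private state mechanisms, up to a universal constant, jointly in $N$, $K$, $\epsilon$, $\delta$, the discount factor and the Lipschitz constants. For Lipschitz rewards and $\epsilon\le1$ the rate is $(K+\log(\epsilon/\delta))/(N\epsilon)$, with no floor. For arbitrary rewards the floor has order $\min\{1,K^2e^{-\epsilon}\}$. A truncated lattice mechanism attains these rates, whereas every purely private mechanism has worst-case error of constant order. We also sharpen the earlier theorem for its own mechanism and give a finite-sample guarantee that needs no ergodicity.

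## 1 Introduction

Interventions against epidemics, misinformation and malware are often chosen from aggregate statistics of sensitive records. An RL agent that selects such interventions reads these statistics many times, and its actions can reveal what it has read. One safeguard is to pass every statistic through a Differential Privacy (DP) mechanism (Dwork et al., 2006) before the agent sees it. Any RL algorithm can then be run unchanged.

An algorithm used in this way learns the value function of a distorted environment. This paper determines how small the distortion can be made.

### 1.1 Related Work

Most work on private RL protects users who each contribute one episode (Vietri et al., 2020; Qiao and Wang, 2023; He and Zhou, 2026). In a population process, one person may contribute to every observation.

That setting is due to Yang-Zhao and Ng (2024), henceforth YN. Let $Q^*$ and $\tilde Q^*$ be the optimal value functions without and with privatisation. For the projected Laplace mechanism, their main theorem states

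$$\|Q^*-\tilde Q^*\|_\infty\le O\Big(\sqrt K e^{-\epsilon/(2\sqrt{2K})}+Ke^{-\sqrt N\epsilon}+K^{3/2}/\sqrt N\Big).\tag{1}$$

In their proof the last two terms are multiplied by $HC_{\max}$, a product of worst-case probability ratios that can depend on $N$, $\epsilon$ and the environment. We know of no later improvement of (1) and no lower bound for this error.

The distorted environment is the one that Singh et al. (1994) associate with Q-learning under partial observation. Bozkurt et al. (2026) bound the loss from acting on a state estimate in terms of the conditional estimation error, with bounded observation noise as an example. Our Lemma 1 is a reduction of this known type, and it uses YN's split into input and output errors. Such reductions leave open how small the errors can be under privacy.

Our mechanism combines the lattice Laplace noise of Dharangutte et al. (2023) with truncation, as studied for scalar queries by Geng et al. (2020). The $K/\epsilon$ scale of mean histogram error at small $\epsilon$ is classical (see Geng and Viswanath, 2016). Our lower bound counts distance layers in a distance-regular graph, an idea that Alvim et al. (2011) applied to pure DP.

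### 1.2 Contributions

Two questions guide the paper.

1. What is the least value-function error that a private state mechanism can guarantee?
2. What can be guaranteed for the projected Laplace mechanism, and from finitely many samples?

Theorem 3 answers the first question for every $\epsilon>0$. For $L$-Lipschitz dynamics, $\Lambda$-Lipschitz rewards, discount $\gamma$ and $\epsilon\le1$, it reads

$$\inf_{\text{mechanisms}}\ \sup_{\text{instances}}\|Q^*-\tilde Q^*\|_\infty\asymp\frac{\gamma}{1-\gamma}\min\Big\{1,\ \frac{\Lambda K}{N\epsilon}+\frac{L\,(K+\log(\epsilon/\delta))}{(1-\gamma)N\epsilon}\Big\}.\tag{2}$$

So for $\delta>0$, a large sample alone drives the error to zero. At $\delta=0$ the worst-case error is of order $\gamma/(1-\gamma)$ for all $N$ and $\epsilon$. Hence (1) cannot hold with a constant depending only on $K$, $L$ and $\gamma$.

For the second question, Theorem 4 keeps YN's mechanism and assumptions. It improves $K^{3/2}/\sqrt N$ to $K/(N\epsilon)$, removes $K$ from the exponent of the floor, and replaces the factor $HC_{\max}$ by an additive logarithm. Theorem 5 extends our main upper bound to values estimated from one adaptively controlled trajectory.

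## 2 Preliminaries

Logarithms are natural. The symbols $\gtrsim$ and $\asymp$ hide universal constants only.

### 2.1 Reinforcement Learning and Markov Decision Processes

A finite Markov Decision Process (MDP) is a tuple $M=(\mathcal S,\mathcal A,P,r,\gamma)$ with $\gamma\in(0,1)$. We scale rewards to $[0,1]$ and put $V_{\max}=1/(1-\gamma)$. The optimal values satisfy $Q^*=r+\gamma PV^*$ and $V^*(s)=\max_aQ^*(s,a)\in[0,V_{\max}]$.

### 2.2 Differential Privacy

For $K\ge2$, the state space is the set of histograms

$$\mathcal S=\Big\{s\in\tfrac1N\mathbb Z_{\ge0}^K:\ \textstyle\sum_is_i=1\Big\}.$$

Turning $s$ into $s'$ takes $d(s,s')=\frac N2\|s-s'\|_1$ changes of individual records. A *mechanism* is a random map $\mathcal M:\mathcal S\to\mathcal S$, with law $P_{\mathcal M}(y\mid s)$. It is $(\epsilon,\delta)$-DP if, for all $E\subseteq\mathcal S$ and all $s,s'$ with $d(s,s')=h$,

$$\mathbb P(\mathcal M(s)\in E)\le e^{h\epsilon}\,\mathbb P(\mathcal M(s')\in E)+\delta\sum_{i=0}^{h-1}e^{i\epsilon}.\tag{3}$$

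The case $h=1$ is the usual definition, and it implies the other cases by induction.

## 3 Problem Setting

### 3.1 Model

We use YN's model. At time $t$ a trusted curator holds $s_t$ and releases $\tilde s_t=\mathcal M(s_t)$, using fresh randomness. The agent selects $a_t$, computes rewards from released states, and the population moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$.

Suppose actions follow a behaviour policy $\pi(\cdot\mid\tilde s_t)$, and let $\nu$ be the stationary law of $s_t$. An algorithm that treats the releases as Markov states faces the *privatised MDP* $\tilde M$, with reward $r$ and transitions

$$\tilde P(y'\mid y,a)=\sum_{s,s'}\nu(s\mid y)P(s'\mid s,a)P_{\mathcal M}(y'\mid s'),\qquad\nu(s\mid y)\propto\nu(s)P_{\mathcal M}(y\mid s).$$

Its states are the possible outputs of $\mathcal M$, and $\|Q^*-\tilde Q^*\|_\infty$ is taken over these states.

YN write the prior $\nu$ conditionally on the action. This choice does not affect our results. Our upper bounds hold for arbitrary full-support priors, one per action. Our lower bounds use behaviour policies that ignore the observation, for which the two definitions agree.

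### 3.2 Formalizing the Cost of Privacy

An *instance* is a pair $(M,\pi)$ satisfying YN's three assumptions.

**Assumption 1 (Ergodicity).** Every stationary policy makes the state chain irreducible.

**Assumption 2 (Lipschitz dynamics).** For all $s,s',a$, we have $\|P(\cdot\mid s,a)-P(\cdot\mid s',a)\|_1\le L\|s-s'\|_1$.

**Assumption 3 (Exploration).** For all $y,a$, we have $\pi(a\mid y)>0$.

We also track a constant $\Lambda$ with $|r(s,a)-r(s',a)|\le\Lambda\|s-s'\|_1$. This excludes no reward function, since $\Lambda=N/2$ always works. For given $N,K,\mathcal A,\gamma,L,\Lambda$, define

$$\operatorname{Err}(\mathcal M)=\sup_{(M,\pi)}\|Q^*-\tilde Q^*\|_\infty .$$

Throughout, $\epsilon>0$, $\bar\epsilon=\min\{1,\epsilon\}$ and $0\le\delta\le\bar\epsilon/32$. Set

$$\mu=\frac K{e^{\epsilon/2}-1},\qquad\ell=\log\frac{\bar\epsilon}\delta,\qquad\kappa=\min\Big\{\epsilon,\log\Big(e+\frac\ell\mu\Big)\Big\}.$$

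Our rates involve a *mean radius* $m$ and a *maximal radius* $R$:

$$m=\min\{\mu,\mu^2\},\qquad R=1+\mu+\ell/\kappa .$$

When $\delta=0$ we put $\ell=R=\infty$.

## 4 Differentially Private Reinforcement Learning

Let $\mathbb L=\{z\in\mathbb Z^K:\sum_iz_i=0\}$ and $|z|=\frac12\|z\|_1$. Let $Z$ be the random element of $\mathbb L$ with $\mathbb P(Z=z)\propto e^{-\epsilon|z|}$. We privatise each state as follows.

> **Algorithm 1: Truncated Lattice Mechanism**
>
> **Input:** state $s$. **Parameters:** $\epsilon,\delta>0$.
> 1. Let $n^*$ be the least integer $n\ge0$ with $\mathbb P(|Z|=n)\le\delta\,\mathbb P(|Z|\le n)$.
> 2. Draw $Z'$ from the law of $Z$ conditioned on $|Z|\le n^*$.
> 3. Return a point of $\mathcal S$ nearest in $\ell_1$ to $s+Z'/N$. Break ties by a fixed rule that depends only on $s+Z'/N$.

Appendix C describes an exact sampler.

### 4.1 Privacy Analysis

**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

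*Proof.* Let $s'=s+v/N$ with $|v|=1$. The noisy point $s+z/N$ arises from $s'$ under the noise $z-v$. If $|z|<n^*$, then $|z-v|\le|z|+1\le n^*$, so $\mathbb P(Z'=z)\le e^\epsilon\mathbb P(Z'=z-v)$. The remaining event $|Z'|=n^*$ has probability at most $\delta$. Step 3 is post-processing. ∎

By adaptive composition (Dwork and Roth, 2014, Theorem 3.20), $T$ releases are jointly $\big(\epsilon\sqrt{2T\log(1/\delta')}+T\epsilon(e^\epsilon-1),\,T\delta+\delta'\big)$-DP for every $\delta'\in(0,1)$. YN prefer pure mechanisms because of the term $T\delta$. Taking $\delta=\delta'/T$ controls that term and adds only $\log T$ to $\ell$.

### 4.2 Utility Analysis

The mechanism has small mean error and bounded worst-case error, as we prove in Appendix A.1.

**Theorem 2.** *For every $s$, Algorithm 1 satisfies $\mathbb E\|\mathcal M(s)-s\|_1\le8m/N$, and $\|\mathcal M(s)-s\|_1\le36R/N$ with probability one.*

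Our main result is that these two radii determine the cost of privacy.

**Theorem 3.**

*(a) For $\delta>0$, Algorithm 1 satisfies*

$$\operatorname{Err}(\mathcal M)\le\frac\gamma{1-\gamma}\min\{1,\eta_0\},\qquad\eta_0=\frac{8\Lambda m}N+\frac{22LR}{(1-\gamma)N}.$$

*(b) Let $N\ge K$, $|\mathcal A|\ge2$, $L\ge2$ and $1\le\Lambda\le N/2$. Every $(\epsilon,\delta)$-DP mechanism, including the case $\delta=0$, satisfies*

$$\operatorname{Err}(\mathcal M)\gtrsim\frac\gamma{1-\gamma}\min\Big\{1,\ \frac{\Lambda m}N+\frac{LR}{(1-\gamma)N}\Big\}.$$

*Proof (sketch).* The complete proofs are in Appendices A.3 and B.

For (a), we compare $P$ and $\tilde P$ only on the Lipschitz function $V^*$, instead of in total variation. Noise in the next state contributes the mean radius. Noise in the current state contributes the posterior distance from the release to the true state. Truncation bounds this distance for every prior.

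For (b), we first show that any private mechanism has an input $x$ whose release, with constant probability, could also have come from a state at distance of order $\min\{N,R\}$. We then build an environment in which $x$ is rewarding but rarely visited by the behaviour policy. The posterior attributes these releases to the distant states, so $\tilde M$ drifts away from $x$ at every step while $M$ stays there. ∎

Three cases deserve comment.

- **High privacy.** For $\epsilon\le1$ we have $m\asymp K/\epsilon$ and $R\asymp(K+\ell)/\epsilon$, which gives (2).
- **Arbitrary rewards.** With $\Lambda=N/2$ and $\delta>0$, the minimax error for large $N$ is of order $\frac\gamma{1-\gamma}\min\{1,K^2e^{-\epsilon}\}$. It becomes small once $\epsilon$ passes $2\log K$. The floor in (1) requires $\epsilon$ of order $\sqrt K\log K$.
- **Pure privacy.** For $\delta=0$, no mechanism beats the trivial bound $\gamma/(1-\gamma)$ by more than a constant factor.

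A useful bound for a pure mechanism must therefore depend on the instance. YN's *projected Laplace mechanism* adds independent Laplace noise of scale $2/(N\epsilon)$ to each coordinate and returns an $\ell_2$-nearest point of $\mathcal S$. For this mechanism let

$$\Gamma=\max_{s,y}\frac{\nu(s\mid y)}{P_{\mathcal M}(s\mid y)}.$$

In YN's proof, $H$ is the largest ratio $\nu(s)/\sum_u\nu(u)P_{\mathcal M}(y\mid u)$, and $C_{\max}$ is the largest ratio $P_{\mathcal M}(y\mid s)/P_{\mathcal M}(s\mid y)$. Bayes' rule gives $1\le\Gamma\le HC_{\max}$.

**Theorem 4.** *On every instance, the projected Laplace mechanism satisfies*

$$\|Q^*-\tilde Q^*\|_\infty\le\frac\gamma{1-\gamma}\min\bigg\{1,\ \min\Big\{Ke^{-\epsilon/4},\frac{8\Lambda K}{N\epsilon}\Big\}+\frac{10L(K+\log\Gamma)}{(1-\gamma)N\epsilon}\bigg\}.$$

This implies (1) with YN's convention on constants. Indeed, $\min\{1,Ke^{-\epsilon/4}\}\le\sqrt{8K}e^{-\epsilon/(2\sqrt{2K})}$. Also, either $1/(N\epsilon)\le N^{-1/2}$ or the middle term of (1) exceeds $1/e$.

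Finally, the guarantee for Algorithm 1 survives when the model is estimated. Let $\mathcal C$ be a fixed partition of $\mathcal S$ into cells of $\ell_1$-diameter at most $\omega$. Collect data with any history-dependent policy. For each cell and action $a$, take the first $n$ times $t$ at which $\tilde s_t$ lies in the cell and $a_t=a$. For $s$ in that cell, let $\hat P(\cdot\mid s,a)$ be the empirical law of the corresponding $\tilde s_{t+1}$. Let $\hat Q$ be the optimal value function of $(\mathcal S,\mathcal A,\hat P,r,\gamma)$.

**Theorem 5.** *Use Algorithm 1 and suppose only Assumption 2. With probability at least $1-\beta$, if every cell-action pair is visited $n$ times, then*

$$\|Q^*-\hat Q\|_\infty\le\alpha:=\frac\gamma{1-\gamma}\bigg(\eta_0+\frac{L\omega}{2(1-\gamma)}+\frac1{1-\gamma}\sqrt{\frac{\log(2|\mathcal C||\mathcal A|/\beta)}{2n}}\bigg).$$

*In that case, acting greedily for $\hat Q$ on fresh releases earns true expected return at least $V^*(s_0)-2(\alpha+\eta_0)/(1-\gamma)$ from every $s_0$.*

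Theorems 4 and 5 are proved in Appendices A.4 and A.5.

## 5 Limitations and Future Work

Our lower bound concerns mechanisms that release one state per step, judged by the sup-norm error of $\tilde M$. It does not cover agents that filter their history or privatise only their actions. The hard instances have very rarely visited states, so pure mechanisms may still work well on typical problems, as Theorem 4 allows.

We have not optimised the universal constants. Theorem 5 is conditional on visiting every cell, and the optimal regret under a total privacy budget remains open.

# Appendix

## A Utility Analysis Proofs

### A.1 Truncated Lattice Mechanism Properties

*Proof of Theorem 2.* The set $\mathbb L$ is the root lattice $A_{K-1}$, and $|z|$ is the graph distance from $0$ along its roots. Its coordination series (Conway and Sloane, 1997) is

$$\sum_{z\in\mathbb L}q^{|z|}=(1-q)^{-(K-1)}\sum_{j=0}^{K-1}\binom{K-1}j^2q^j,\qquad0<q<1.$$

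Put $q=e^{-\epsilon}$, so that $\mu=K\sqrt q/(1-\sqrt q)$. By this factorisation, $|Z|$ is distributed as an independent sum $J+J'$. Here $J$ has weights $w_j=\binom{K-1}j^2q^j$, and $J'$ is negative binomial with mean $(K-1)q/(1-q)\le m$.

Summing $j^2w_j=q(K-j)^2w_{j-1}$ gives $\mathbb EJ^2\le qK^2\le\mu^2$. As $J$ is a nonnegative integer, $\mathbb EJ\le\min\{\mathbb EJ^2,\sqrt{\mathbb EJ^2}\}\le m$. Hence

$$\mathbb E|Z'|\le\mathbb E|Z|\le2m.\tag{4}$$

The derivative of $\log\mathbb Ee^{\lambda|Z|}$ in $\lambda$ is the mean of $|Z|$ at parameter $\epsilon-\lambda$. For $0\le\lambda\le\epsilon/2$, applying (4) at that parameter bounds it by

$$\frac{2K}{e^{(\epsilon-\lambda)/2}-1}=2\mu e^{\lambda/2}\frac{1-e^{-\epsilon/2}}{1-e^{-(\epsilon-\lambda)/2}}\le4\mu e^{\lambda/2}.$$

Integrating up to $\lambda=\kappa/2$ and using convexity,

$$\log\mathbb Ee^{\kappa|Z|/2}\le8\mu(e^{\kappa/4}-1)\le2\mu(e^\kappa-1)\le4\mu\kappa+2\ell .$$

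The last step uses $e^\kappa-1\le2\kappa$ if $\kappa\le1$, and $e^\kappa\le e+\ell/\mu$ otherwise. With $n_0=8(\mu+\ell/\kappa)$, Markov's inequality gives

$$\mathbb P(|Z|\ge n_0)\le e^{-2\ell}\le\delta/(2\bar\epsilon).$$

Among the $\lceil1/\bar\epsilon\rceil$ integers starting at $\lceil n_0\rceil$, some $n$ therefore has $\mathbb P(|Z|=n)\le\delta/2$. It also has $\mathbb P(|Z|\le n)\ge1/2$. Since $1/\bar\epsilon\le1+\mu$, we obtain $n^*\le n_0+2+\mu\le9R$.

The output is at least as close to $s+Z'/N$ as $s$ is. Thus $\|\mathcal M(s)-s\|_1\le4|Z'|/N$, and both claims follow. ∎

### A.2 An Additional Lemma

Let $G=LV_{\max}/2$ and $g_a(s)=\sum_{s'}P(s'\mid s,a)V^*(s')$. Assumption 2, applied after centring $V^*$ at $V_{\max}/2$, shows that $g_a$ is $G$-Lipschitz. Consequently

$$|V^*(s)-V^*(s')|\le\max_a|Q^*(s,a)-Q^*(s',a)|\le\min\{1,\Lambda\|s-s'\|_1\}+G\|s-s'\|_1.\tag{5}$$

Let $P'$ be any transition kernel on a subset of $\mathcal S$, with optimal values $Q',V'$. On that subset, $Q^*-Q'=\gamma(P-P')V^*+\gamma P'(V^*-V')$. This gives the following form of the simulation lemma (Kearns and Singh, 2002):

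$$\|Q^*-Q'\|_\infty\le\frac\gamma{1-\gamma}\min\big\{1,\|(P-P')V^*\|_\infty\big\}.\tag{6}$$

The first entry of the minimum holds because $PV^*$ and $P'V'$ both lie in $[0,V_{\max}]$.

**Lemma 1.** *For any mechanism and instance, define*

$$\Delta_r=\max_s\mathbb E\min\{1,\Lambda\|\mathcal M(s)-s\|_1\},\qquad\Delta_f=\max_s\mathbb E\|\mathcal M(s)-s\|_1,$$

$$\Delta_b=\max_y\sum_s\nu(s\mid y)\|s-y\|_1.$$

*Then $\|Q^*-\tilde Q^*\|_\infty\le\frac\gamma{1-\gamma}\min\{1,\Delta_r+G(\Delta_f+\Delta_b)\}$.*

*Proof.* Fix $(y,a)$. Draw $s\sim\nu(\cdot\mid y)$ and $s'\sim P(\cdot\mid s,a)$. Then

$$(P-\tilde P)V^*(y,a)=\mathbb E[g_a(y)-g_a(s)]+\mathbb E[V^*(s')-V^*(\mathcal M(s'))].$$

In absolute value, the first term is at most $G\Delta_b$. By (5), the second is at most $\Delta_r+G\Delta_f$. Now apply (6). ∎

### A.3 Proof of Theorem 3(a)

Theorem 2 gives $\Delta_r\le8\Lambda m/N$ and $\Delta_f\le8m/N\le8R/N$. The posterior given $y$ is supported on inputs that can produce $y$, so $\Delta_b\le36R/N$. Substituting into Lemma 1 gives the result. ∎

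### A.4 Proof of Theorem 4

Let $\xi$ be the Laplace noise and $v=\mathcal M(s)-s$. Suppose $v\ne0$, and take any $i,j$ with $v_i>0>v_j$. Moving mass $1/N$ from coordinate $i$ of the output to coordinate $j$ stays in $\mathcal S$. It cannot reduce the $\ell_2$ distance to $s+\xi$, so $(v_i-\xi_i)-(v_j-\xi_j)\le1/N$. As $v_i-v_j\ge2/N$, this gives

$$\xi_i-\xi_j\ge\tfrac12(v_i-v_j)\ge1/N.\tag{7}$$

In particular $\|\xi\|_\infty\ge1/(2N)$, so $\mathbb P(v\ne0)\le Ke^{-\epsilon/4}$.

Because (7) holds for all such pairs, either $\xi_i\ge v_i/2$ whenever $v_i>0$, or $\xi_j\le v_j/2$ whenever $v_j<0$. The positive and negative parts of $v$ have equal mass. In both cases, therefore, $\|v\|_1\le4\|\xi\|_1$. It follows that

$$\Delta_f\le\frac{8K}{N\epsilon},\qquad\Delta_r\le\min\Big\{Ke^{-\epsilon/4},\frac{8\Lambda K}{N\epsilon}\Big\}.$$

With $\lambda=N\epsilon/16$, we also have $\mathbb Ee^{\lambda\|v\|_1}\le\mathbb Ee^{N\epsilon\|\xi\|_1/4}=2^K$ for every input. By Jensen's inequality and the definition of $\Gamma$,

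$$\exp\Big(\lambda\sum_s\nu(s\mid y)\|s-y\|_1\Big)\le\Gamma\sum_sP_{\mathcal M}(s\mid y)e^{\lambda\|s-y\|_1}\le\Gamma2^K.$$

So $\Delta_f+\Delta_b\le20(K+\log\Gamma)/(N\epsilon)$, and Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 5

Let $\mathcal F_t$ be generated by the true states, releases and actions up to time $t$. Fix a cell and an action $a$. Their visit times $t_1,t_2,\dots$ are stopping times. Define

$$X_i=V^*(\tilde s_{t_i+1})-\mathbb E[V^*(\tilde s_{t_i+1})\mid\mathcal F_{t_i}],$$

with $X_i=0$ if $t_i=\infty$. These are martingale differences, each with conditional range of length at most $V_{\max}$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\beta$ all cell-action pairs satisfy

$$\Big|\frac1n\sum_{i\le n}X_i\Big|\le V_{\max}\sqrt{\frac{\log(2|\mathcal C||\mathcal A|/\beta)}{2n}}.$$

For $s$ in the cell, Theorem 2 gives $\|s_{t_i}-s\|_1\le36R/N+\omega$. Together with (5), this yields

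$$\big|\mathbb E[V^*(\tilde s_{t_i+1})\mid\mathcal F_{t_i}]-g_a(s)\big|\le\frac{8m(\Lambda+G)}N+G\Big(\frac{36R}N+\omega\Big)\le\eta_0+G\omega.$$

The first claim now follows from (6).

For the greedy agent, (5) gives

$$V^*(s_t)-Q^*(s_t,a_t)\le2\alpha+2(\Lambda+G)\|\tilde s_t-s_t\|_1 ,$$

whose expectation is at most $2(\alpha+\eta_0)$. By telescoping, the loss in return equals $\sum_t\gamma^t\,\mathbb E[V^*(s_t)-Q^*(s_t,a_t)]$. This proves the second claim. ∎

## B Lower Bound Proofs

Fix an $(\epsilon,\delta)$-DP mechanism $\mathcal M$ under the hypotheses of Theorem 3(b). Recall that $e^{-\ell}\le1/32$.

### B.1 Properties of Every Private Mechanism

Put

$$k=\lfloor K/2\rfloor,\qquad h=\min\{\lfloor1/\bar\epsilon\rfloor,\lfloor N/k\rfloor\},\qquad\epsilon_1=\max\{1,\epsilon\},\qquad\mu_1=Ke^{-\epsilon_1/2}.$$

For a $k$-subset $A\subseteq[K]$, let $x_A=\frac1N\big(h\mathbf 1_A+(N-hk)\mathbf 1_{\{1\}}\big)\in\mathcal S$. Then $d(x_A,x_B)=h|A\setminus B|$.

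Let $A$ be a uniformly random $k$-subset and $Y=\mathcal M(x_A)$. For any map $\phi$ from $\mathcal S$ to $k$-subsets, write $D=|A\setminus\phi(Y)|$.

**Lemma 2.** *For any $\phi$, any $\Omega\subseteq\mathcal S$ and integers $0\le j<n\le\lceil k/2\rceil$,*

$$\mathbb P(Y\in\Omega,\ j\le D<n)\le\frac{18n^2}{\mu_1^2}\,\mathbb P(Y\in\Omega,\ j<D\le n)+8e^{-\ell}.$$

*Proof.* Call $A,A'$ adjacent if $|A\setminus A'|=1$. For such a pair let

$$E=\{y\in\Omega:\ j\le|A\setminus\phi(y)|<n,\ \ |A'\setminus\phi(y)|=|A\setminus\phi(y)|+1\}.$$

We have $h\epsilon\le\epsilon_1$ and $\sum_{i<h}e^{i\epsilon}\le2/\bar\epsilon$. So (3) gives

$$\mathbb P(\mathcal M(x_A)\in E)\le e^{\epsilon_1}\mathbb P(\mathcal M(x_{A'})\in E)+2e^{-\ell}.$$

Average this over all ordered adjacent pairs. Each set has $k(K-k)\ge2K^2/9$ neighbours. If a set is at distance $i$ from $\phi(y)$, then $(k-i)(K-k-i)$ of its neighbours are at distance $i+1$, and $i^2$ are at distance $i-1$.

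On the left, $i\le n-1\le k/2$, so the average is at least $\frac14\mathbb P(Y\in\Omega,\,j\le D<n)$. The average probability on the right is at most $\frac{9n^2}{2K^2}\mathbb P(Y\in\Omega,\,j<D\le n)$. Multiplying by 4 gives the claim. ∎

**Lemma 3.** *Let $\rho_1=h\max\{1,\mu_1/18\}$. Then $\rho_1\gtrsim\min\{N,\max\{1,\mu\}\}$, and for every $\phi$,*

$$\mathbb P(hD\ge\rho_1)\ge c_0\min\{1,\mu^2\},\qquad c_0=1/234.$$

*Proof.* Apply Lemma 2 with $\Omega=\mathcal S$ and $j=0$.

If $\mu_1\ge9$, take $n=\lfloor\mu_1/9\rfloor$, which lies between $\max\{1,\mu_1/18\}$ and $K/9\le k/2$. Then $\mathbb P(D<n)\le\frac29+\frac14<\frac12$.

If $\mu_1<9$, take $n=1$ to obtain $\mathbb P(D\ge1)\ge\frac34(1+18/\mu_1^2)^{-1}$.

In both cases $\mathbb P(hD\ge\rho_1)\ge\min\{1,\mu_1^2\}/26$. For $\epsilon\le1$, we have $\mu_1=K/\sqrt e>1$, $h\ge\frac12\min\{1/\epsilon,N/k\}$ and $\mu\le2K/\epsilon$. For $\epsilon>1$, we have $h=1$ and $\mu_1\le\mu\le3\mu_1$. Both claims follow. ∎

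**Lemma 4.** *Some state $x$ has $\mathbb E\min\{1,\Lambda\|\mathcal M(x)-x\|_1\}\gtrsim\min\{1,\Lambda m/N\}$.*

*Proof.* Let $\phi(y)$ be a set $B$ minimising $\|y-x_B\|_1$. Then $\|Y-x_A\|_1\ge\frac12\|x_A-x_{\phi(Y)}\|_1=hD/N$. By Lemma 3, for some $x=x_A$ the expectation is at least

$$c_0\min\{1,\mu^2\}\min\{1,\Lambda\rho_1/N\}.$$

For $\mu\ge1$ this is $\gtrsim\min\{1,\Lambda\mu/N\}$, because $\Lambda\ge1$. For $\mu<1$ it is $\gtrsim\Lambda\mu^2/N$, because $\Lambda\le N$. ∎

Let $C(y)=\{u:P_{\mathcal M}(y\mid u)>0\}$ be the set of inputs compatible with $y$. Call $\rho>0$ an *ambiguous radius* if some state $x$ satisfies

$$\mathbb P\big(C(\mathcal M(x))\text{ contains a state }u\text{ with }d(u,x)\ge\rho\big)\ge c_0.\tag{8}$$

**Lemma 5.** *There is an ambiguous radius $\rho\gtrsim\min\{N,R\}$.*

*Proof.* For $\delta>0$, put $w=\ell/\log(e+\ell/\mu)$, so that $R\le(1+\ell/\epsilon)+\mu+w$. It suffices to treat the three terms separately, each capped at $N$.

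*The term $1+\ell/\epsilon$.* Let $\rho=\min\{N,1+\lfloor\ell/(2\epsilon)\rfloor\}$, and choose $x,u$ with $d(x,u)=\rho$. Apply (3) to the set of outputs that are impossible under $u$:

$$\mathbb P\big(u\notin C(\mathcal M(x))\big)\le\frac{\delta e^{(\rho-1)\epsilon}}{1-e^{-\epsilon}}\le2e^{-\ell/2}\le\frac12.$$

So $\rho$ is ambiguous. For $\delta=0$ this argument gives $\rho=N$, which settles that case.

*The term $\mu$.* We may assume $\mu\ge1$. Choose $\phi$ so that $x_{\phi(y)}\in C(y)$ whenever this is possible. Then $x_{\phi(Y)}\in C(Y)$ almost surely, and its distance from $x_A$ is $hD$. By Lemma 3 and averaging over $A$, the radius $\rho_1$ is ambiguous.

*The term $w$.* We may assume $w>20\max\{1,\ell/\epsilon\}$, since otherwise the first case covers it. Then $\log(e+\ell/\mu)<\epsilon/20$. Hence $\epsilon>20$, $h=1$, $\mu\le2\mu_1$ and $w\le\ell\le\mu e^{\epsilon/20}\le K$.

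Set $n=\lfloor w/20\rfloor\in[1,k/2]$ and $\theta=18n^2/\mu_1^2$. Since $n\le\ell/20$, we have $\theta\le(\ell/\mu)^2$, and so

$$(1+\theta)^n\le(e+\ell/\mu)^{2n}\le e^{\ell/10}.$$

Keep the previous $\phi$. Let $\Omega$ consist of those $y$ for which any two states $x_B,x_{B'}\in C(y)$ are at distance less than $n$. Write $T_j=\mathbb P(Y\in\Omega,D\ge j)$.

Both $x_A$ and $x_{\phi(Y)}$ lie in $C(Y)$, so $T_n=0$. Lemma 2 then gives $T_j\le\theta T_{j+1}+8e^{-\ell}$ for $j<n$. Iterating,

$$\mathbb P(Y\in\Omega)=T_0\le8e^{-\ell}(1+\theta)^n\le8e^{-0.9\ell}<\tfrac12.$$

When $Y\notin\Omega$, the set $C(Y)$ contains two states at distance at least $n$. One of them is at distance at least $n/2$ from $x_A$. Averaging over $A$ shows that $n/2\gtrsim w$ is ambiguous. ∎

### B.2 Proof of Theorem 3(b)

Write $\operatorname{Err}(\mathcal M)=\gamma V_{\max}\eta$. We use three families of instances indexed by $\tau\downarrow0$. All their transition probabilities are positive, so Assumption 1 holds. Rewards do not depend on the action or on $\tau$. We write $[x]$ for the point mass at $x$ and $U_E$ for the uniform law on $E$.

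In each family, we pass to a subsequence along which the posteriors $\nu(\cdot\mid y)$ converge. Optimal values are continuous in the transition kernel. The limiting MDP and its limiting privatised MDP therefore also satisfy

$$\|Q^*-\tilde Q^*\|_\infty\le\gamma V_{\max}\eta.\tag{9}$$

All values below refer to these limits.

**Step 1: the reward term.** Fix any state $x$. Take $r(s)=\min\{1,\Lambda\|s-x\|_1\}$, a uniform behaviour policy, and transitions $(1-\tau)[x]+\tau U_{\mathcal S}$ from every state under every action. Then $Q^*(y,a)=r(y)$ and $\tilde Q^*(y,a)=r(y)+\gamma V_{\max}\mathbb E\,r(\mathcal M(x))$. By (9),

$$\mathbb E\min\{1,\Lambda\|\mathcal M(x)-x\|_1\}\le\eta\quad\text{for every }x.\tag{10}$$

Lemma 4 now gives $\eta\gtrsim\min\{1,\Lambda m/N\}$.

It remains to show that $\eta\gtrsim\min\{1,LRV_{\max}/N\}$. We may assume $\eta\le1/8$.

**Step 2: releases of $x$ are close to $x$.** Take $x$ and $\rho$ from Lemma 5, and replace $\rho$ by $\min\{\rho,N/2\}$. Some coordinate of $x$ is at most $1/2$, so the corresponding vertex $b$ of $\mathcal S$ has $\|b-x\|_1\ge1$. Define

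$$r(s)=1-\min\{1,\|s-x\|_1\},\qquad p(s)=\min\{1,\tfrac L2\|s-x\|_1\},$$

$$P_0(\cdot\mid s)=(1-p(s))[x]+p(s)[b].$$

The reward is 1-Lipschitz, and $P_0$ satisfies Assumption 2. Since $p(x)=0$ and $p(b)=1$, both $x$ and $b$ are absorbing under $P_0$. Their rewards are 1 and 0. By (10) and $\Lambda\ge1$,

$$\mathbb E\,r(\mathcal M(x))\ge1-\eta,\qquad\mathbb E\,r(\mathcal M(b))\le\eta.\tag{11}$$

Let every action have transitions $(1-\tau-\tau^2)P_0+\tau[x]+\tau^2U_{\mathcal S}$, and let the behaviour policy be uniform. The chain leaves $x$ with probability at most $\tau^2$ and enters it with probability at least $\tau$. Hence $\nu(x)\to1$.

Let $\mathcal Y$ be the support of $\mathcal M(x)$. For $y\in\mathcal Y$ the limiting posterior is $[x]$, so

$$\tilde Q^*(y,a)\ge r(y)+\gamma V_{\max}(1-\eta),\qquad Q^*(y,a)=r(y)+\gamma V_{\max}(1-p(y)).$$

By (9),

$$p(y)\le2\eta\quad\text{for all }y\in\mathcal Y.\tag{12}$$

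**Step 3: the dynamics term.** Keep the same reward. Let $F=\{u:d(u,x)\ge\rho\}$, which contains $b$. In the limiting MDP, action 1 follows $P_0$ and every other action moves to $b$. Call this kernel $P$, and use the transitions

$$(1-\tau-\tau^2)P+\tau U_F+\tau^2U_{\mathcal S}.$$

The behaviour policy plays action 1 with probability $\tau^2$ and splits the remaining probability equally among the other actions. Stationarity gives

$$\nu(b)\to1,\qquad\nu(u)\ge\tau/|\mathcal S|\ \text{ for }u\in F,\qquad\nu(\mathcal S\setminus F)\le2\tau^2.$$

So the limiting posterior equals $[b]$ when $b\in C(y)$, and it is supported in $F$ when $C(y)$ meets $F$. Let $\bar p(y)$ be the mean of $p$ under this posterior. By (8),

$$\mathbb E\,\bar p(\mathcal M(x))\ge c_0\min\{1,L\rho/N\}.\tag{13}$$

Put $W_x=\mathbb E\,\tilde V^*(\mathcal M(x))$ and $W_b=\mathbb E\,\tilde V^*(\mathcal M(b))$. Every release of $b$ has posterior $[b]$, so $W_b=\mathbb E\,r(\mathcal M(b))+\gamma W_b$. By (11), $W_b\le\eta V_{\max}$. Moreover,

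$$\tilde Q^*(y,1)=r(y)+\gamma W(y),\qquad W(y):=W_x-\bar p(y)(W_x-W_b),$$

while every other action has value $r(y)+\gamma W_b$.

In the true MDP, $V^*(x)=V_{\max}$ and $V^*(b)=0$. By (12), $Q^*(y,1)\ge r(y)+\gamma V_{\max}(1-2\eta)$ for $y\in\mathcal Y$. Hence (9) forces

$$W(y)\ge(1-3\eta)V_{\max}\quad\text{for all }y\in\mathcal Y.\tag{14}$$

Since $W(y)$ is a convex combination of $W_x$ and $W_b$, it follows that

$$W_x-W_b\ge(1-4\eta)V_{\max}\ge V_{\max}/2.$$

In particular, action 1 is optimal in the privatised MDP. With $\bar W=\mathbb E\,W(\mathcal M(x))$, we therefore have $W_x\le1+\gamma\bar W$. Using (14),

$$(W_x-W_b)\,\mathbb E\,\bar p(\mathcal M(x))=W_x-\bar W\le1-(1-\gamma)\bar W\le3\eta.$$

Together with (13) and $\rho\gtrsim\min\{N,R\}$, this gives

$$\eta\ge\frac{c_0}6V_{\max}\min\{1,L\rho/N\}\gtrsim\min\{1,LRV_{\max}/N\}.$$

Combining this bound with Step 1 proves the theorem. ∎

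## C Implementation Details

For $n\ge1$ and $1\le j<K$, the number of $z\in\mathbb L$ with $|z|=n$ and exactly $j$ positive coordinates is

$$c_{n,j}=\binom Kj\binom{n-1}{j-1}\binom{n+K-j-1}n .$$

These counts determine $n^*$. To sample $Z'$, choose between the outcome $Z'=0$, with weight 1, and the pairs $(n,j)$ with $n\le n^*$, with weights $c_{n,j}e^{-\epsilon n}$. Given $(n,j)$, choose $j$ coordinates uniformly and fill them with a uniform composition of $n$ into positive parts. Fill the other coordinates with the negatives of a uniform composition of $n$ into nonnegative parts.

For the projection, set the negative entries of $Ns+Z'$ to zero and remove the same total from the positive entries in index order. Every valid count vector is at $\ell_1$ distance at least twice that total, so dividing the result by $N$ gives a nearest point of $\mathcal S$.
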